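\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diam}{diam}
\newcommand{\dic}{\mathrm{dic}}

\title{A short proof of imitation \\ in Wasserstein inverse reinforcement learning \\ by a single linear test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the imitation theorem of Kitaoka and Eto: in multi-objective optimization with lexicographic tie-breaking, a zero subgradient, a zero Wasserstein distance, and exact reproduction of the expert's actions are equivalent. The whole equivalence follows from one linear test, which is either the expert's reward or a coordinate.

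The proof also shows that it is enough for one of the learner and the expert to use the lexicographic solver. The other may choose arbitrary feasible actions.
\end{abstract}

\section{Introduction}

A decision task can be handed to an optimization solver once its goal has been written as a reward function. When several objectives compete, as cost and punctuality do in a delivery plan, this means choosing a weight for each of them. An experienced planner can often produce good decisions without being able to state these weights.

Inverse reinforcement learning (IRL) \cite{NR00,AN04} estimates a reward function from such decisions. Its probabilistic forms \cite{ZMBD08,FLA16} have to compute or sample a sum over trajectories. Wasserstein inverse reinforcement learning (WIRL), which is due to Eto (see \cite[\S 2]{KE23a}) and is modeled on \cite{ACB17}, compares the learner's decisions with the expert's directly.

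Kitaoka and Eto proved that WIRL converges for multi-objective optimization \cite{KE23a}, and then that it imitates the expert \cite{KE23b}. Their main theorem \cite[Theorem 5.2]{KE23b} assumes that ties are broken lexicographically. It states that the subgradient used by WIRL vanishes, the actions agree at every observed state, and the Wasserstein distance vanishes, all at the same parameters. Theirs is the only proof we know in this generality. It passes from the distance to the subgradient by a lemma on Lipschitz norms and a maximization over linear rewards. It passes from the subgradient to the actions by two optimality arguments, one for the expert's weights and one for the learner's.

In this paper, we replace these steps by a single one. The expert ranks actions by the reward, then by the first coordinate, then by the second, and so on. Take the first of these criteria that distinguishes the learner from the expert \emph{anywhere in the data}. Under this criterion all the learner's errors have the same sign, so they cannot cancel, and both the subgradient and the Wasserstein distance detect them.

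In \S\ref{sec:wirl} and \S\ref{sec:moo}, we fix the setting. In \S\ref{sec:reward}, we prove the statements of \cite{KE23b} on reward values, so that both of its imitation results are covered; the arguments there are standard. In \S\ref{sec:action}, which is independent of \S\ref{sec:reward}, we give the new proof of the main theorem. No result of \cite{KE23a,KE23b} is assumed.

\section{Wasserstein inverse reinforcement learning}\label{sec:wirl}

Let the state space $\mathcal{S}$ be a subset of an inner product space, and let $\mathcal{A}\subset\mathbb{R}^d$ be the action space. The trajectories needed here have one step. They form the space $\mathcal{T}=\mathcal{S}\times\mathcal{A}$, with the distance given by $\|(s,a)\|^2=\|s\|^2+\|a\|^2$. For finitely supported probability measures $\mathbb{P},\mathbb{Q}$ on $\mathcal{T}$, we take the Wasserstein distance in its dual form, as in \cite{KE23b}:
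\begin{equation}\label{eq:W}
    W(\mathbb{P},\mathbb{Q})
    =\sup\left\{\int r\,d\mathbb{P}-\int r\,d\mathbb{Q}
    \;\middle|\; r\colon\mathcal{T}\to\mathbb{R}\text{ is 1-Lipschitz}\right\}.
\end{equation}
The data are the expert's trajectories $(s^{(n)},a^{(n)})$, $n=1,\dots,N$. A learner with parameter $\phi$ responds to a state $s$ with an action $a(\phi,s)$, and so generates the trajectory $g_\phi(s)=(s,a(\phi,s))$. The aim of WIRL is to make $W(\mathbb{P}_\phi,\mathbb{P}_E)$ small, where
\[
    \mathbb{P}_\phi:=\frac1N\sum_{n=1}^N\delta_{g_\phi(s^{(n)})},
    \qquad
    \mathbb{P}_E:=\frac1N\sum_{n=1}^N\delta_{(s^{(n)},a^{(n)})}.
\]

\section{WIRL for multi-objective optimization}\label{sec:moo}

We work under the hypotheses of \cite[Theorems 4.1 and 5.2]{KE23b}.

\begin{definition}\label{def:setting}
Let $\Phi\subset\mathbb{R}^d$ be closed and convex, let $\mathcal{A}'$ be a subset of an inner product space, and let $h\colon\mathcal{A}'\to\mathbb{R}^d$ be continuous. To each $s\in\mathcal{S}$ we attach a non-empty compact set $X(s)\subset\mathcal{A}'$. The \emph{feasible actions} at $s$ are the points of the compact set $Y(s):=h(X(s))\subset\mathcal{A}$. A \emph{solver} is a choice of
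\begin{equation}\label{eq:solver}
    a(\phi,s)\in\argmax_{y\in Y(s)}\phi^{\intercal}y
    \qquad(\phi\in\Phi,\ s\in\mathcal{S}).
\end{equation}
We say that \emph{the expert follows} $\phi_0\in\Phi$ if $a^{(n)}=a(\phi_0,s^{(n)})$ for all $n$.
\end{definition}

The learner's errors, their mean, and the loss are
\[
    v_n(\phi):=a(\phi,s^{(n)})-a^{(n)},
    \qquad
    G(\phi):=\frac1N\sum_{n=1}^N v_n(\phi),
    \qquad
    F(\phi):=\phi^{\intercal}G(\phi).
\]
For $\phi,\psi\in\Phi$, \eqref{eq:solver} gives $F(\psi)\geq\psi^{\intercal}G(\phi)=F(\phi)+(\psi-\phi)^{\intercal}G(\phi)$. Thus $G(\phi)$ is a subgradient of $F$ at $\phi$. As in \cite{KE23b}, ``the subgradient'' always means this one.

\begin{definition}[{\cite[Algorithm 1]{KE23a}}]\label{def:algorithm}
Fix $\phi_1\in\Phi$ and step sizes $\alpha_k>0$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. \emph{Intention learning} with WIRL is the iteration
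\[
    \phi_{k+1}=\Proj_\Phi\bigl(\phi_k-\alpha_kG(\phi_k)\bigr),
\]
where $\Proj_\Phi$ is the Euclidean projection onto $\Phi$. Its $k$-th output $\phi_k^{\mathrm{best}}$ is a point among $\phi_1,\dots,\phi_k$ with the least value of $F$.
\end{definition}

\section{Imitation concerning reward values}\label{sec:reward}

In this section, the solver may break ties in any way.

\begin{theorem}[{\cite[Theorem 4.1]{KE23b}}]\label{thm:reward}
In the setting of Definition~\ref{def:setting}, suppose that the expert follows $\phi_0$. Let $\varepsilon>0$, and let $\phi\in\Phi$ satisfy $F(\phi)<\varepsilon$. Then
\begin{equation}\label{eq:reward}
    0\leq\phi^{\intercal}a(\phi,s^{(n)})-\phi^{\intercal}a(\phi_0,s^{(n)})<\varepsilon N
    \qquad\text{for all }n.
\end{equation}
\end{theorem}

\begin{proof}
The numbers $\phi^{\intercal}v_n(\phi)$ are non-negative by \eqref{eq:solver}, and their sum is $NF(\phi)<\varepsilon N$.
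\end{proof}

This accuracy is reached after finitely many iterations.

\begin{corollary}[{\cite[Corollary 4.3]{KE23b}}]\label{cor:reward}
In the setting of Definitions~\ref{def:setting} and~\ref{def:algorithm}, suppose that the expert follows $\phi_0$. For each $\varepsilon>0$ there is a $K$ such that $\phi=\phi_k^{\mathrm{best}}$ satisfies \eqref{eq:reward} for all $k\geq K$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:reward}, it suffices to find one $K$ with $F(\phi_K)<\varepsilon$. Suppose there is none. The optimality of the expert's actions gives $\phi_0^{\intercal}G(\phi_k)\leq0$, so $(\phi_k-\phi_0)^{\intercal}G(\phi_k)\geq\varepsilon$. Also $\|G(\phi_k)\|\leq D:=\max_n\diam Y(s^{(n)})$. Projection onto a closed convex set does not increase the distance to a point of that set. Hence
\[
    \|\phi_{k+1}-\phi_0\|^2
    \leq\|\phi_k-\phi_0\|^2-2\alpha_k\varepsilon+\alpha_k^2D^2
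    \leq\|\phi_k-\phi_0\|^2-\alpha_k\varepsilon
\]
for all large $k$. Since $\sum_k\alpha_k=\infty$, the squared distance becomes negative, a contradiction.
\end{proof}

\section{Imitation concerning actions}\label{sec:action}

In this section, we use the \emph{lexicographic solver}
\begin{equation}\label{eq:lex}
    a(\phi,s):=\min_{\dic}\,\argmax_{y\in Y(s)}\phi^{\intercal}y,
\end{equation}
where $\min_{\dic}$ is the least element in the usual lexicographic order.\footnote{Of two distinct vectors, the smaller is the one with the smaller entry at the first coordinate where they differ. A non-empty compact set has a least element: minimize the first coordinate, then the second among the minimizers, and so on. Each step leaves a non-empty compact set.} We write $e_1,\dots,e_d$ for the standard basis of $\mathbb{R}^d$.

\begin{theorem}[{\cite[Theorem 5.2]{KE23b}}]\label{thm:action}
In the setting of Definition~\ref{def:setting} with the solver \eqref{eq:lex}, suppose that the expert follows $\phi_0$. For every $\phi\in\Phi$, these three conditions are equivalent:
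\begin{enumerate}
    \item[(1)] The subgradient $G(\phi)$ vanishes, that is, $\sum_{n=1}^N\bigl(a(\phi,s^{(n)})-a(\phi_0,s^{(n)})\bigr)=0$.
    \item[(2)] $a(\phi,s^{(n)})=a(\phi_0,s^{(n)})$, or equivalently $g_\phi(s^{(n)})=g_{\phi_0}(s^{(n)})$, for all $n$.
    \item[(3)] $W(\mathbb{P}_\phi,\mathbb{P}_{\phi_0})=0$.
\end{enumerate}
\end{theorem}

In particular, a learner that matches the expert's mean action matches every observed action.

\begin{proof}
Write $v_n=v_n(\phi)$. If (2) holds, then all $v_n$ vanish and $\mathbb{P}_\phi=\mathbb{P}_{\phi_0}$, which gives (1) and (3).

If (2) fails, let $\theta$ be the first vector in the list
\[
    -\phi_0,\ e_1,\ \dots,\ e_d
\]
such that $\theta^{\intercal}v_n\neq0$ for \emph{some} $n$. Then $\theta^{\intercal}v_n\geq0$ for \emph{every} $n$. Indeed, for $\theta=-\phi_0$ this is the optimality of $a^{(n)}$. Otherwise $\theta=e_i$ for some $i$, and the feasible action $a(\phi,s^{(n)})$ has the same $\phi_0$-reward and the same first $i-1$ coordinates as $a^{(n)}$. Its $i$-th coordinate is then at least that of $a^{(n)}$, because $a^{(n)}$ is the lexicographically least maximizer. Summing over $n$ gives $\theta^{\intercal}G(\phi)>0$, so (1) fails. The function $r(s,a)=\theta^{\intercal}a/\|\theta\|$ is 1-Lipschitz by the Cauchy--Schwarz inequality, so \eqref{eq:W} gives $W(\mathbb{P}_\phi,\mathbb{P}_{\phi_0})\geq\theta^{\intercal}G(\phi)/\|\theta\|>0$, and (3) fails too.
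\end{proof}

The optimality of the learner was never used, so we have proved more than was stated.

\begin{proposition}\label{prop:onesided}
In the setting of Definition~\ref{def:setting} with the solver \eqref{eq:lex}, let $\psi\in\Phi$. Take arbitrary $b^{(n)}\in Y(s^{(n)})$, and put $\mathbb{Q}=\frac1N\sum_n\delta_{(s^{(n)},b^{(n)})}$. Then
\[
    \sum_{n=1}^N\bigl(b^{(n)}-a(\psi,s^{(n)})\bigr)=0
    \iff
    b^{(n)}=a(\psi,s^{(n)})\text{ for all }n
    \iff
    W(\mathbb{Q},\mathbb{P}_\psi)=0.
\]
\end{proposition}

\begin{proof}
The only property of $a(\phi,s^{(n)})$ used above is that it lies in $Y(s^{(n)})$. The same proof therefore applies with $\psi$, $a(\psi,s^{(n)})$, $b^{(n)}$, $\mathbb{Q}$ in place of $\phi_0$, $a^{(n)}$, $a(\phi,s^{(n)})$, $\mathbb{P}_\phi$.
\end{proof}

\begin{remark}
The tie-breaking rule cannot be dropped on both sides. Take two states, each with feasible actions $(0,0)$ and $(0,1)$, and let $\phi_0=(1,0)$ and $\phi=(2,0)$. Every feasible action is optimal for both weights. If the expert chooses $(0,0)$ at the first state and $(0,1)$ at the second, and the learner does the opposite, then (1) holds and (2) fails.
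\end{remark}

\section{Related work}

\subsection*{The proof of Kitaoka and Eto}

Two ingredients of our proof come from \cite{KE23b}: the numbers $\phi_0^{\intercal}v_n$ have a common sign, and linear rewards give lower bounds for $W$. To obtain (2) from (1), that paper shows that the learner's actions are optimal for $\phi_0$ and deduces a lexicographic inequality. It then exchanges the learner and the expert to get the reverse inequality. To obtain (1) from (3), it identifies a ball of 1-Lipschitz linear rewards \cite[Lemma 5.3]{KE23b}, checks that the feature map has non-zero Lipschitz norm, and maximizes over the ball.

Our observation is that the common-sign argument applies to the tie-breaking coordinates just as it does to the reward. This removes the exchange of roles, and the vector it produces is already a test function for $W$. The exchange of roles needs both sides to optimize and to share a tie-breaking order, so it does not give Proposition~\ref{prop:onesided}. It would, on the other hand, also work for a shared order that is not defined by linear functions.

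\subsection*{Lexicographic order and Minkowski sums}

Lexicographic sign arguments are classical in linear programming, notably in the work of Dantzig, Orden and Wolfe \cite{DOW55}. Our choice of $\theta$ is the usual reason why a sum of lexicographically positive vectors is lexicographically positive, applied to the non-zero vectors among the $(-\phi_0^{\intercal}v_n,v_n)$. Geometrically, successive linear optimization cuts out the faces of a convex set \cite{ML97}, and the equivalence of (1) and (2) reflects the fact that an extreme point of a Minkowski sum has only one decomposition (see \cite{FW07} for polytopes). We claim no novelty for these ideas, only for their use in shortening the proof, which relies on neither geometric result.

\subsection*{Inverse optimization}

The function $F$ is the suboptimality loss of \cite{MSHK18}, and its minimization by first-order methods is studied in \cite{BMPS18,KE23a}. The proof of Theorem~\ref{thm:reward} is that of \cite{KE23b}. The proof of Corollary~\ref{cor:reward} is the standard distance estimate for subgradient methods \cite{BXM03}, written out where \cite{KE23b} cites \cite{KE23a}.

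Kitaoka later proved exact imitation after finitely many iterations for mixed integer linear programs \cite{Kit24}, with explicit bounds for integer linear programs \cite{Kit26}. The margin in those papers also separates the expert's actions from the alternatives by a linear function. They assume that the expert's optimal actions are unique. Under that assumption our list always stops at $\theta=-\phi_0$.

\section{Conclusion}

\subsection*{Imitation concerning reward values and actions}

Both imitation theorems of \cite{KE23b} come down to a sum of non-negative terms. For reward values, the errors $v_n$ are paired with the learner's weights. For actions, they are paired with the first of $-\phi_0,e_1,\dots,e_d$ that detects one of them. By Proposition~\ref{prop:onesided} with $\psi=\phi_0$, the theorem on actions remains true when the learner breaks ties differently or returns only a feasible approximate solution.

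\subsection*{Experts that are not assumed to follow a parameter}

Kitaoka and Eto ask what happens when the expert's actions are not produced by the solver. Proposition~\ref{prop:onesided} with $\psi=\phi$ and $b^{(n)}=a^{(n)}$ gives a partial answer. For any feasible data and a lexicographic learner, $G(\phi)=0$ still certifies exact imitation. Hence, if no parameter reproduces such data, the subgradient $G$ never vanishes. Our argument does not measure how close the learner's actions come to the expert's in that case.

\end{document}
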